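# Superlinear Speedup in Multi-Token Random-Walk Learning via Meeting-Triggered Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token that performs a random walk (RW) sees correlated data, so its statistical error is proportional to the relaxation time $t_{\rm rel}$ of the walk. We show that running $m$ tokens and averaging their gradients or models at meetings reduces this error by a factor of order at most $m$. We then show that meetings can give much more. In our policy, Screening, each token keeps one scalar weight and adjusts it using the weights of the tokens it meets. The walks are unchanged, and nodes need neither memory nor labels. On every graph, the policy replaces $t_{\rm rel}$ by a meeting time scale $\tau_m=O(\min\{t_{\rm rel},1+t_{\rm hit}/m\})$, where $t_{\rm hit}$ is the hitting time. This holds for non-convex, convex, and strongly convex objectives. The error caused by data heterogeneity then decays as $1/m^2$ for $t_{\rm hit}/t_{\rm rel}\le m\le t_{\rm hit}$, and as $1/m^3$ on rings. On rings and tori, we prove matching lower bounds for all linear policies that remain order-optimal with respect to local sampling noise.

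## I. Introduction

In RW learning, a token carries a model through a network, and each node it visits updates the model with local data [3]. The method needs no server and leaves no state at the nodes. Its weakness is that consecutive samples come from neighboring nodes. If local gradients differ from the global gradient by about $\zeta$, the effective noise variance is $\zeta^2$ times the correlation time of the walk. This factor appears in both the upper and the lower bounds for Markovian stochastic gradient descent (SGD) [2], [4], [5]. Independent parallel chains give a linear speedup [6], which leaves the factor in place.

Known remedies add resources or change the motion. Variance-reduced token methods store a vector at every node [2], [7]. Self-repellent walks store visit counts and steer the token [8]. Other methods add multi-hop jumps [9] or couple the moves of different walkers [10].

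Yeh and Chen [1] ask what can be gained from meetings alone, when tokens walk independently and interact only at a common node. They introduce two policies, Average-Gradient and Average-Model. They prove black-box lower bounds on the complete graph, compare the policies numerically, and leave general topologies open. Their bounds concern the optimization term of the complexity. We study the statistical term, which dominates at high accuracy.

Our starting point is that a meeting is also a measurement. A token that meets many others is in a region that is currently oversampled, so its gradients should count for less. The contributions are as follows.

1. **Superlinear speedup on every graph.** With one scalar weight per token, the samples of $m$ ordinary walks have, up to a universal constant, no more variance than those of $m$ walks that restart at a uniformly random node every $\tau_m$ steps on average (Theorem 1). This yields iteration complexity bounds for all three objective classes (Theorem 2).

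2. **Limits of exchange policies.** The two averaging policies give at most a linear speedup on every graph (Theorem 3). On abelian Cayley graphs, we bound all linear policies whose coefficients depend on the meetings (Theorem 4). This determines the optimal dependence on $m$ for rings and tori up to constant factors. It also shows that superlinear speedup starts at $m\asymp t_{\rm hit}/t_{\rm rel}$, which on the complete graph is the network size.

Several earlier ideas are related to the policy. Musco, Su and Lynch estimate the density of walkers from encounter rates [11]. Weighting samples by an estimated density is known to improve Monte Carlo integration when the sample locations are observed [12], [13]. Correcting a residual with successive independent batches is the idea of Gross's golfing scheme [14]. In our setting, locations are never observed. The main new ingredient is a sequence of filters, one per token, whose effects telescope exactly.

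## II. Problem Formulation

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Tokens move according to a symmetric irreducible transition matrix $P$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge0$. The lazy Metropolis–Hastings walk has these properties on every graph.

Let $t_{\rm rel}=1/(1-\lambda_2)$, and let $t_{\rm hit}$ be the largest expected time to reach one node from another. For functions on $\mathcal V$, we use the inner product $\langle h,h'\rangle=\frac1N\sum_u h(u)h'(u)$ and its norm.

### B. Stochastic Gradients

Node $u$ has the objective $f_u(x)=\mathbb E_\xi F_u(x;\xi)$. The goal is to minimize $f=\frac1N\sum_u f_u$ over $\mathbb R^d$. At step $t$, token $i$ is at node $v_t^{(i)}$. It receives one unbiased stochastic gradient $g_t^{(i)}$ of that node's objective, computed from a fresh independent sample.

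The error of a model $x$ is $\|\nabla f(x)\|^2$ in the non-convex case and $f(x)-f(x^\star)$ otherwise. Following [1], $T_\epsilon^{(i)}$, $T_\epsilon^{\rm best}$ and $T_\epsilon^{\rm mean}$ denote the first times at which the error of token $i$, the smallest error, and the average error are at most $\epsilon$.

### C. Multi-token System and Token Meetings

The $m$ tokens start at independent uniform nodes and move independently. Token $i$ can communicate only with the set $\mathcal C_t^{(i)}=\{j:v_t^{(j)}=v_t^{(i)}\}$. Tokens have indices and a common clock. Nodes keep no state and reveal no labels.

For $\tau\ge1$, define

$$
D(\tau)=\frac N\tau\max_u\sum_{s\ge0}\Big(1-\frac1\tau\Big)^sP^s(u,u),
\qquad
S(\tau)=\sum_{j\ge0:\;2^j\tau<t_{\rm rel}}\sqrt{D(2^j\tau)} .
$$

The *meeting time scale* is

$$
\tau_m=\min\{\tau\ge1:\ S(\tau)\le\sqrt m/2\}. \tag{1}
$$

On a transitive graph, two walks meet within $\tau$ steps with probability of order $1/D(\tau)$. When the first term dominates $S(\tau)$, therefore, $\tau_m$ is roughly the time a token waits to meet one of the others.

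**Lemma 1.** *The function $D$ is nonincreasing, $D\ge1$, $D(1)=N$, and $\tau D(\tau)$ is nondecreasing. Moreover, $t_{\rm rel}\le t_{\rm hit}$, $D(t_{\rm rel})\ge t_{\rm hit}/(4t_{\rm rel})$, and*

$$
\tau_m\le\min\big\{t_{\rm rel},\ \max\{1,\,100\,t_{\rm hit}/m\}\big\}. \tag{2}
$$

*Proof.* See Appendix A.

### D. Information-Exchange Policies

*a) The averaging policies of [1].* All tokens use the same deterministic stepsizes $\eta_t$. Under Average-Gradient, the tokens at a node each take a step along the mean of their gradients. Under Average-Model, each takes its own step, and they then replace their models by the mean.

*b) Screening weights.* Token $i$ is assigned a rate $\beta_i$, where $0<\beta_0<\beta_1<\dots<\beta_m\le1$. Its weight evolves as

$$
w_{t+1}^{(i)}=(1-\beta_i)\,w_t^{(i)}+(\beta_i-\beta_{i-1})\Big(1-N\sum_{j\in\mathcal C_t^{(i)},\ j<i}w_t^{(j)}\Big),
\qquad
w_0^{(i)}=\frac{\beta_0}{\beta_{i-1}}-\frac{\beta_0}{\beta_i}. \tag{3}
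$$

Ideally, every node would carry total weight $1/N$. The bracket measures how far the earlier tokens fall short of this at the current node. Token $i$ averages the shortfall over about $1/\beta_i$ steps and supplies a fraction of it. Weights may be negative.

The rates are fixed in advance. Suppose $\tau_m<t_{\rm rel}$, and let $J\ge1$ be the number of terms in $S(\tau_m)$. Split the tokens, in order of index, into groups $l=1,\dots,J$ of sizes

$$
m_l\ \ge\ m\max\Big\{\frac{\sqrt{D(2^{J-l}\tau_m)}}{3S(\tau_m)},\ \frac{2^{-l/2}}8\Big\}. \tag{4}
$$

This is possible because the right sides sum to less than $2m/3$, and $J\le S(\tau_m)^2\le m/4$.

Set $\beta_0=2^{-J}/\tau_m$, and set $\beta_i=2^{1/m_l}\beta_{i-1}$ for $i$ in group $l$. Then $\beta_0\le1/t_{\rm rel}$ and $\beta_m=1/\tau_m$. Put $A=1-2^{-J}$. If instead $\tau_m=t_{\rm rel}$, use the constant weights $1/m$ and put $A=1$.

*c) Screening updates.* Learning proceeds in epochs of three phases.

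1. *Collect ($n$ steps).* All tokens hold the same model $x$ and restart (3). Token $i$ accumulates $z^{(i)}=\frac1{An}\sum_{t<n}w_t^{(i)}g_t^{(i)}$.
2. *Gather ($n_0$ steps).* Each token hands $z^{(i)}$ to token 1 when they first meet. If all contributions arrive, token 1 sets $x\leftarrow x-\eta\sum_iz^{(i)}$.
3. *Distribute ($n_0$ steps).* Each token copies the model of token 1 when they meet.

Every token carries $O(1)$ vectors and $O(1)$ scalars.

## III. Convergence-Time Upper Bound on Every Graph

For $\beta\in[0,1]$ and a finite sequence $h=(h_t)_{t\ge0}$ of real functions on $\mathcal V$, define

$$
Q_\beta(h)=\sum_{s,t\ge0}(1-\beta)^{|s-t|}\langle h_s,P^{|s-t|}h_t\rangle .
$$

If each $h_t$ has mean zero, this is exactly the variance of $\sum_th_t(X_t)$ for a stationary walk $X$ that jumps to a uniform node with probability $\beta$ at each step.

**Theorem 1 (Meetings simulate restarts).** *Let $C_0=1100$. For every graph, every $m$, and every finite sequence $h$, the sum $Y=\sum_t\sum_iw_t^{(i)}h_t(v_t^{(i)})$ satisfies*

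$$
\mathbb EY=A\sum_t\langle1,h_t\rangle,
\qquad
\operatorname{Var}Y\le\frac{C_0}m\,Q_{1/\tau_m}(h).
$$

*In addition, $\sum_i\mathbb E\,(w_t^{(i)})^2\le C_0/m$ for every $t$.*

*Proof.* See Appendix B.

**Assumption 1.** The function $f$ is $L$-smooth. At every $x$, each stochastic gradient has variance at most $\sigma^2$, and $\frac1N\sum_u\|\nabla f_u(x)-\nabla f(x)\|^2\le\zeta^2$.

We write

$$
V_m=\frac{\sigma^2+\tau_m\zeta^2}{m}.
$$

**Theorem 2 ($m$-token upper bound).** *Let Assumption 1 hold. For suitable epoch lengths, with probability at least $4/5$, Screening gives all tokens a common model of error at most $\epsilon$ within $T$ steps, where $T$ is as follows.*

1. *Non-convex $f$, with $f(x_0)-\inf f\le\Delta$ and $\epsilon\le L\Delta$:*
$$T=O\Big(\frac{V_mL\Delta}{\epsilon^2}\Big)+\tilde O\Big(t_{\rm hit}\frac{L\Delta}\epsilon\Big).$$

2. *Convex $f$, with $\|x_0-x^\star\|\le B$ and $\epsilon\le LB^2$:*
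$$T=O\Big(\frac{V_mB^2}{\epsilon^2}\Big)+\tilde O\Big(t_{\rm hit}\frac{LB^2}\epsilon\Big).$$

3. *$\mu$-strongly convex $f$, with $\|x_0-x^\star\|\le B$, $\kappa=L/\mu$ and $\epsilon\le\mu B^2$:*
$$T=O\Big(\frac{V_m}{\mu\epsilon}\Big)+\tilde O(t_{\rm hit}\,\kappa).$$

*The constants are universal, and $\tilde O$ hides logarithmic factors. In particular, $T$ bounds $T_\epsilon^{(i)}$, $T_\epsilon^{\rm best}$ and $T_\epsilon^{\rm mean}$.*

*Proof.* See Appendix C.

We make three comments on Theorem 2.

(i) By (2), on every graph and for $m\le t_{\rm hit}$,
$$
V_m=O\Big(\frac{\sigma^2}m+\zeta^2\min\Big\{\frac{t_{\rm rel}}m,\ \frac{t_{\rm hit}}{m^2}\Big\}\Big).
$$

(ii) If $t_{\rm hit}=O(N)$, then $m=N$ tokens achieve the order of variance of independent uniform sampling. No dependence on mixing remains in the leading term.

(iii) The superlinear speedup concerns the heterogeneity part of the leading term. We have not optimized the lower-order terms or the constants.

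## IV. Lower Bounds and Comparison of Exchange Policies

The lower bounds use quadratic losses on $\mathbb C\cong\mathbb R^2$, with $x_0=0$:

$$
F_u(x;\xi)=\tfrac12\,|x-x^\star-\zeta\phi(u)-\sigma\xi|^2. \tag{5}
$$

Here $|x^\star|=B>0$, the sample $\xi$ has mean zero and variance one, and $\phi$ is a nonconstant eigenfunction of $P$ with unit norm. Assumption 1 holds with $L=\mu=1$, and the error is $\frac12|x-x^\star|^2$.

### A. The Averaging Policies

**Theorem 3 (Averaging gives at most linear speedup).** *On any graph, take (5) with $P\phi=\lambda_2\phi$. Under Average-Gradient, Average-Model, or no exchange, with any deterministic stepsizes, the expected mean-token error at time $T\ge t_{\rm rel}$ is at least*

$$
\min\Big\{\frac{B^2}8,\ \frac{\sigma^2+t_{\rm rel}\zeta^2}{16\,mT}\Big\}.
$$

*Proof.* See Appendix D.

### B. General Linear Policies

**Definition 1 (Linear policy).** The *meeting record* is the set $\{(t,i,j):v_t^{(i)}=v_t^{(j)}\}$. A policy is *linear* if every query point and output is a linear combination of $x_0$ and earlier stochastic gradients. The real coefficients may be arbitrary functions of the whole meeting record and of independent random coins. The policy may know $P$, $m$ and $T$.

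This class contains both averaging policies and Screening. It also allows momentum, iterate averaging, and coefficients that could only be computed with global communication.

We say that a fixed linear policy *achieves $(W,H)$ at time $T$* if its output on (5) satisfies, for all $\sigma,\zeta\ge0$,

$$
\mathbb E|x_T-x^\star|^2\le\frac{B^2}4+\frac{W\sigma^2+H\zeta^2}{mT}. \tag{6}
$$

The output may be that of a fixed token or of a uniformly random one. The term $B^2/4$ only asks the policy to halve the initial distance. Screening achieves $W=O(1)$ and $H=O(\tau_m)$ once $T$ exceeds a constant times $t_{\rm hit}\ln(2m)$; see Appendix C.

**Theorem 4 (Lower bound for linear policies).** *There is a universal constant $C_1$ with the following property. Let $\mathcal V$ be an abelian group, and let $P(u,v)$ depend only on $v-u$. In (5), let $\phi$ be a nontrivial character, with eigenvalue $1-1/\tau$. If*

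$$
W\ge1,\qquad D(\tau)\ge C_1W^4m,\qquad T\ge C_1W\tau,
$$

*then every linear policy that achieves $(W,H)$ at time $T$ has $H\ge\tau/160$.*

*Proof.* See Appendix E.

Thus correlations that outlast the time between meetings can be removed, while much shorter ones cannot.

### C. Effect of the Number of Tokens

**Corollary 1.** *In parts 1 and 2, fix a sufficiently large constant $W$, let $T$ be large, and require (6) for every eigenfunction $\phi$. The constant $c>0$ and the implied constants may depend on $W$ and $k$.*

1. *For the lazy simple walk on the torus $\mathbb Z_n^k$, with $n\ge3$ and $m\le cN$, the smallest achievable $H$ is $\Theta(\tau_m)$. Its order is given in Table I.*
2. *On every abelian Cayley graph, $H\ge t_{\rm rel}/160$ whenever $m\le c\,t_{\rm hit}/t_{\rm rel}$.*
3. *Suppose an arbitrary graph consists of $q$ equal clusters, and $I-P\succeq\gamma_0(I-\Pi)$, where $\Pi$ averages within clusters and $\gamma_0\in(0,1]$. If $m\ge16q\lceil\log_2t_{\rm rel}\rceil^2$, then $\tau_m=O(1+N/(\gamma_0m))$.*

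*Proof.* See Appendix F.

**Table I.** Order of the coefficient of $\zeta^2/T$ in the error, for $m\le cN$.

| Graph | Averaging policies (lower bound) | Screening (optimal) |
|---|---|---|
| Ring | $N^2/m$ | $N^2/m^3$ |
| Torus, $k=2$ | $N/m$ | $\min\{N/m,\ N\ln(2N/m)/m^2\}$ |
| Torus, $k\ge3$ | $N^{2/k}/m$ | $\min\{N^{2/k}/m,\ N/m^2\}$ |
| Complete graph | $1/m$ | $1/m$ |

Part 2 and (2) locate the onset of superlinear speedup at $m\asymp t_{\rm hit}/t_{\rm rel}$. On the complete graph, the ratio of this threshold to $m$ is of order $N/m$, the quantity emphasized in [1]. Part 3 shows that $O(\log^2t_{\rm rel})$ tokens per cluster remove the effect of the bottlenecks between clusters from $V_m$.

## V. Conclusion

Averaging at meetings gives at most a linear speedup. Using meetings to correct uneven sampling replaces the relaxation time by the meeting time scale on every graph, and this is optimal on rings and tori.

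The lower bound covers linear policies on abelian Cayley graphs, and it weakens polynomially as $W$ grows. It does not cover best-token error, or methods that recognize nodes by their labels or their data. Open questions include lower bounds on other graphs, rates that adapt to an unknown $P$, and an analysis of the weights (3) inside Average-Model without epochs.

## Appendix A. Proof of Lemma 1

Let $\phi_1=1,\phi_2,\dots,\phi_N$ be a real orthonormal eigenbasis. Then

$$
D(\tau)=1+\max_u\sum_{k\ge2}\frac{\phi_k(u)^2}{\tau(1-\lambda_k)+\lambda_k}. \tag{7}
$$

Hence $D$ is nonincreasing and $D\ge1$. The definition of $D$ shows that $D(1)=N$ and that $\tau D(\tau)$ is nondecreasing. The function $S$ is nonincreasing and right-continuous, with $S(t_{\rm rel})=0$. So the minimum in (1) exists and is at most $t_{\rm rel}$.

The expected hitting time of $u$ from a uniform start is $t_u=\sum_{k\ge2}\phi_k(u)^2/(1-\lambda_k)$, and $\max_ut_u\le t_{\rm hit}\le2\max_ut_u$ [15, Ch. 10]. Averaging $t_u$ over $u$ gives $t_{\rm rel}\le t_{\rm hit}$. Equation (7) gives $D(\tau)\le1+t_{\rm hit}/\tau$. At $\tau=t_{\rm rel}$, each denominator in (7) is at most $2t_{\rm rel}(1-\lambda_k)$, so $D(t_{\rm rel})\ge t_{\rm hit}/(4t_{\rm rel})$.

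Every term of $S(\tau)$ has $2^j\tau<t_{\rm hit}$, and therefore $D(2^j\tau)\le2t_{\rm hit}/(2^j\tau)$. Summing gives $4S(\tau)^2\le100\,t_{\rm hit}/\tau$, which proves (2). ∎

## Appendix B. Proof of Theorem 1

### B.1 Properties of $Q_\beta$

Write $\alpha=1-\beta$ and $\psi_t=\sum_{l\ge0}(\alpha P)^lh_{t+l}$. This is the unique finitely supported solution of $h_t=\psi_t-\alpha P\psi_{t+1}$. We have

$$
Q_\beta(h)=\sum_{t\ge0}\big(2\langle h_t,\psi_t\rangle-\|h_t\|^2\big)
=\sum_{t\ge0}\big(\|\psi_t\|^2-\alpha^2\|P\psi_{t+1}\|^2\big). \tag{8}
$$

For $0\le\beta'\le\beta$, the sequence $h'_t=\psi_t-(1-\beta')P\psi_{t+1}$ has the same $\psi$ at rate $\beta'$. By (8),

$$
Q_{\beta'}(h')\le Q_\beta(h). \tag{9}
$$

Next, let $X$ be a stationary walk, and split $h_t=(\psi_t-P\psi_{t+1})+\beta P\psi_{t+1}$. The sum of the first part along $X$ has second moment at most $Q_\beta(h)$, by (9) with $\beta'=0$.

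Correlations at lag $s$ are at most $\lambda_2^s$ in absolute value. So the sum of the second part has variance at most $2t_{\rm rel}\beta^2\sum_t\|P\psi_{t+1}\|^2$. Equation (8) also gives $Q_\beta(h)\ge\beta\sum_t\|P\psi_{t+1}\|^2$. Therefore

$$
\operatorname{Var}\sum_th_t(X_t)\le(2+4\beta t_{\rm rel})\,Q_\beta(h). \tag{10}
$$

This proves the theorem when $\tau_m=t_{\rm rel}$. From now on, assume $\tau_m<t_{\rm rel}$.

For each eigenvalue $\lambda$, the matrix $\big((\alpha\lambda)^{|s-t|}\big)_{s,t}$ is nonnegative and has row sums at most $2/(1-\alpha\lambda)$. Hence, for $\beta>0$,

$$
Q_\beta(h)\le2\sum_t\langle h_t,(I-\alpha P)^{-1}h_t\rangle. \tag{11}
$$

### B.2 The Residual and Its Mean

Define

$$
\delta_t^{(i)}(u)=1-N\sum_{j\le i}w_t^{(j)}\mathbf 1\{v_t^{(j)}=u\},
\qquad r_i=\frac{\beta_0}{\beta_i},
\qquad\theta_i=1-\frac{\beta_{i-1}}{\beta_i}\le\frac12 .
$$

The field $\delta^{(i-1)}$ depends only on tokens $1,\dots,i-1$, so it is independent of the walk $v^{(i)}$. The bracket in (3) equals $\delta_t^{(i-1)}(v_t^{(i)})$.

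We claim that $\mathbb E\delta_t^{(i)}(u)=r_i$ for all $t$ and $u$. This is clear for $i=0$. If it holds for $i-1$, then (3) and $w_0^{(i)}=\theta_ir_{i-1}$ give $\mathbb E[w_t^{(i)}\mid v^{(i)}]=\theta_ir_{i-1}$ for every $t$. Since $v_t^{(i)}$ is uniform, $\mathbb E\delta_t^{(i)}(u)=(1-\theta_i)r_{i-1}=r_i$.

We have $Y=\sum_t\langle1-\delta_t^{(m)},h_t\rangle$ and $r_m=2^{-J}$. This proves the formula for $\mathbb EY$.

### B.3 Adding One Token

Put $e^{(i)}=\delta^{(i)}-r_i$, $D_i=D(1/\beta_i)$, and $[e,h]=\sum_t\langle e_t,h_t\rangle$. Define $b_0=0$ and

$$
b_i=(1+4\theta_i^2D_{i-1})\,b_{i-1}+12\,\theta_i^2r_{i-1}.
$$

We prove by induction on $i$ that

$$
\mathbb E\,[e^{(i)},h]^2\le b_i\,Q_{\beta_i}(h)\quad\text{for every finite sequence }h. \tag{12}
$$

The case $i=0$ is trivial. For the inductive step, write $e=e^{(i-1)}$, $X=v^{(i)}$, $\beta=\beta_i$, $\alpha=1-\beta$ and $\theta=\theta_i$.

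First, let $(y_s)$ be any finite real sequence determined by $X$. Conditionally on $X$, apply the induction hypothesis to the functions $Ny_s\mathbf 1_{X_s}$, and then apply (11). Since $\beta_{i-1}\ge\beta/2$,

$$
\mathbb E\Big[\Big(\sum_{s\ge0}y_se_s(X_s)\Big)^2\,\Big|\,X\Big]
\le\frac{4b_{i-1}D_{i-1}}\beta\sum_{s\ge0}y_s^2. \tag{13}
$$

Solving (3) gives

$$
w_t^{(i)}=\theta r_{i-1}+\theta\beta\sum_{0\le s<t}\alpha^{t-1-s}e_s(X_s). \tag{14}
$$

Consequently, $[e^{(i)},h]=[e,h]-\theta r_{i-1}Z-\theta U$, where

$$
Z=\sum_t\big(h_t(X_t)-\langle1,h_t\rangle\big),\qquad
U=\sum_{s\ge0}y_se_s(X_s),\qquad
y_s=\beta\sum_{t>s}\alpha^{t-1-s}h_t(X_t).
$$

The Markov property gives $\mathbb E[U\mid e]=\sum_s\langle e_s,\beta P\psi_{s+1}\rangle$. The coefficients in (3) were chosen so that $\alpha+\theta\beta=1-\beta_{i-1}$. It follows that

$$
h'_t:=h_t-\theta\beta P\psi_{t+1}=\psi_t-(1-\beta_{i-1})P\psi_{t+1},
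$$

and

$$
[e^{(i)},h]=[e,h']-\theta r_{i-1}Z-\theta\big(U-\mathbb E[U\mid e]\big).
$$

The three terms are orthogonal. The first is a centered function of $e$, and the second is a centered function of $X$. The third has conditional mean zero given $e$, and also given $X$. We bound their second moments in turn.

*First term.* By the induction hypothesis and (9), its second moment is at most $b_{i-1}Q_\beta(h)$.

*Second term.* We have $\beta t_{\rm rel}\le1/r_i$ and $r_{i-1}/2\le r_i\le1$. Thus (10) gives $\mathbb EZ^2\le12\,Q_\beta(h)/r_{i-1}$. The contribution is at most $12\theta^2r_{i-1}Q_\beta(h)$.

*Third term.* Extend the definition of $y_s$ to negative $s$, with $h_t=0$ for $t<0$. Summing a geometric series gives

$$
\mathbb E\sum_{s\in\mathbb Z}y_s^2
=\frac{\beta^2}{1-\alpha^2}\sum_{t,t'}\alpha^{|t-t'|}\,\mathbb E\big[h_t(X_t)h_{t'}(X_{t'})\big]
\le\beta\,Q_\beta(h).
$$

By (13), the contribution is at most $\theta^2\,\mathbb EU^2\le4\theta^2b_{i-1}D_{i-1}Q_\beta(h)$.

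Adding the three bounds proves (12).

Finally, apply (13) to (14), with $y_s=\beta\alpha^{t-1-s}$ for $0\le s<t$. Here $\sum_sy_s^2\le\beta$, so

$$
\mathbb E\,(w_t^{(i)})^2\le\theta^2\big(r_{i-1}^2+4b_{i-1}D_{i-1}\big)\le b_i-b_{i-1}.
$$

Hence $\sum_i\mathbb E\,(w_t^{(i)})^2\le b_m$.

### B.4 Summing over the Tokens

For a token $i$ in group $l$,

$$
\theta_i^2\le\frac{(\ln2)^2}{m_l^2}\le\frac1{2m_l^2},\qquad
D_{i-1}\le D(2^{J-l}\tau_m),\qquad r_{i-1}\le2^{1-l}.
$$

By (1) and (4),

$$
\sum_i\theta_i^2D_{i-1}\le\frac{3S(\tau_m)^2}{2m}\le\frac38,
\qquad
\sum_i\theta_i^2r_{i-1}\le\frac8m\sum_{l\ge1}2^{-l/2}\le\frac{20}m .
$$

The recursion for $b_i$ gives $b_m\le240\,e^{3/2}/m\le C_0/m$. Since $\operatorname{Var}Y=\mathbb E[e^{(m)},h]^2$ and $\beta_m=1/\tau_m$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 An Ideal Process

Suppose first that every gather and distribute phase succeeds, and that every collect phase starts from fresh independent uniform positions. Let $\hat g=\sum_iz^{(i)}$.

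Apply Theorem 1 to each coordinate of $u\mapsto\nabla f_u(x)$. By (11), $Q_{1/\tau_m}(h)\le2\tau_m\sum_t\|h_t\|^2$. Given the walks, the sampling errors are independent and centered, so the last bound in Theorem 1 controls them. Since $A\ge1/2$,

$$
\mathbb E\hat g=\nabla f(x),\qquad
\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{8C_0}{mn}\big(\sigma^2+\tau_m\zeta^2+\tau_m\|\nabla f(x)\|^2\big). \tag{15}
$$

Take $n\ge8C_0t_{\rm hit}$. Then $\mathbb E\|\hat g\|^2\le2\|\nabla f(x)\|^2+s^2$, where $s^2=8C_0V_m/n$. The rest of this step is the standard SGD analysis. Use $\eta=1/(4L)$ for $K$ epochs, and let $x_k$ be the model after $k$ epochs.

*Non-convex case.* Smoothness gives

$$
\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\tfrac34\eta\,\mathbb E\|\nabla f(x_k)\|^2+\tfrac12L\eta^2s^2.
$$

A uniformly chosen iterate among $x_0,\dots,x_{K-1}$ therefore has expected error at most $6L\Delta/K+s^2/6$. This is at most $\epsilon/10$ for some $K=O(L\Delta/\epsilon)$ and $n=O(t_{\rm hit}+V_m/\epsilon)$.

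*Convex case.* Using $\|\nabla f(x)\|^2\le2L(f(x)-f(x^\star))$,

$$
\mathbb E\|x_{k+1}-x^\star\|^2\le\mathbb E\|x_k-x^\star\|^2-\eta\,\mathbb E[f(x_k)-f(x^\star)]+\eta^2s^2.
$$

The average iterate has expected error at most $4L\,\mathbb E\|x_0-x^\star\|^2/K+s^2/(4L)$. This is at most $\epsilon/10$ for some $K=O(LB^2/\epsilon)$ and $n=O(t_{\rm hit}+V_m/(L\epsilon))$.

*Strongly convex case.* Restart the convex method with targets $\epsilon_j=2^{-j}\mu B^2$, for $j=1,2,\dots$, until $\epsilon_j\le\epsilon/10$. Stage $j$ begins with $\mathbb E\|x-x^\star\|^2\le4\epsilon_j/\mu$. It needs $O(\kappa)$ epochs with $n=O(t_{\rm hit}+V_m/(L\epsilon_j))$. The terms containing $V_m$ sum to $O(V_m/(\mu\epsilon))$.

In each case, token 1 maintains the output and distributes it in the last epoch of the run or stage.

### C.2 Comparison with the Actual Process

We use the following moving-target bound [16]. For a reversible irreducible chain with nonnegative spectrum, started in stationarity, and any fixed nodes $u_0,\dots,u_t$,

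$$
\Pr(X_s\ne u_s\text{ for all }s\le t)\le(1-1/t_{\rm hit})^t. \tag{16}
$$

Let $K$ be the total number of epochs, and set $n_0=1+\lceil t_{\rm hit}\ln(30KmN)\rceil$. Condition on the path of token 1 and use (16). The probability that some token misses token 1 in some gather or distribute phase is at most $1/15$.

From any node, the law of a walk after $n_0$ or more steps is within $\sqrt N\lambda_2^{n_0}$ of uniform in total variation. So the joint law of the trajectories in all collect phases is within $Km\sqrt N\,e^{-n_0/t_{\rm rel}}\le1/30$ of the ideal law.

When no meeting is missed, the output is the same function of these trajectories, the samples and the coins as in the ideal process. By Markov's inequality, the ideal output fails with probability at most $1/10$. The total failure probability is at most $1/5$. Each epoch takes $n+2n_0$ steps, which gives the stated bounds. ∎

### C.3 The Guarantee (6) for Screening

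On (5), run one epoch with $\eta=1$ and $n=n_0=\lfloor T/3\rfloor$. A token that does not receive the update outputs $x_0=0$. By (15) and (16), its mean squared error is at most

$$
\frac{8C_0}{mn}\big(\sigma^2+\tau_m\zeta^2+\tau_mB^2\big)+2mB^2e^{-(n-1)/t_{\rm hit}}.
$$

This gives (6) with $W=O(1)$ and $H=O(\tau_m)$ once $T$ exceeds a constant times $t_{\rm hit}\ln(2m)$.

## Appendix D. Proof of Theorem 3

Put $y_t^{(i)}=x^\star+\zeta\phi(v_t^{(i)})+\sigma\xi_t^{(i)}$, so that $g_t^{(i)}=x_t^{(i)}-y_t^{(i)}$. Averaging preserves sums within a meeting. Under all three policies, the means over tokens therefore satisfy

$$
\bar x_{t+1}=(1-\eta_t)\bar x_t+\eta_t\bar y_t.
$$

So $\bar x_T=\sum_{t<T}a_t\bar y_t$ with deterministic $a_t$. Writing $a=\sum_ta_t$,

$$
\mathbb E|\bar x_T-x^\star|^2=(1-a)^2B^2+\frac{\sigma^2}m\sum_ta_t^2+\frac{\zeta^2}m\sum_{s,t}a_sa_t\lambda_2^{|s-t|}.
$$

Clearly $\sum_ta_t^2\ge a^2/T$. Let $\psi_t=\sum_{l\ge0}\lambda_2^la_{t+l}$. As in (8), the last double sum equals $\psi_0^2+(1-\lambda_2^2)\sum_{t\ge1}\psi_t^2$. Also $a=\psi_0+(1-\lambda_2)\sum_{t\ge1}\psi_t$. By Cauchy–Schwarz, the double sum is at least

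$$
\frac{a^2}{1+T/t_{\rm rel}}\ge\frac{a^2t_{\rm rel}}{2T}.
$$

By convexity, the mean-token error is at least $\frac12|\bar x_T-x^\star|^2$. The cases $a\le1/2$ and $a>1/2$ give the two terms of the minimum. ∎

## Appendix E. Proof of Theorem 4

Throughout, $C$ denotes a universal constant that may change from line to line. Write $\gamma=1/\tau$ and $\lambda=1-\gamma$.

### E.1 Reduction to Weighted Sums

By induction over the queries, the output of a linear policy on (5) is $\sum_{i,\,t<T}a_t^{(i)}y_t^{(i)}$. Here $y_t^{(i)}$ is as in Appendix D, and the real coefficients depend only on the meeting record and the coins.

Put $Y=\sum_{i,t}a_t^{(i)}\phi(v_t^{(i)})$. In (6), first take $\sigma=\zeta=0$, and then let each of $\sigma$ and $\zeta$ tend to infinity separately. This gives

$$
\mathbb E\sum_{i,t}a_t^{(i)}\ge\frac12,\qquad
\mathbb E\sum_{i,t}(a_t^{(i)})^2\le\frac W{mT},\qquad
\mathbb E|Y|^2\le\frac H{mT}. \tag{17}
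$$

Let $\ell=\lceil C_2W\tau\rceil$ and $R=\gamma\ell$, where $C_2$ is a large universal constant chosen below. Taking $C_1$ large in terms of $C_2$ ensures that $T\ge\ell$ and $D(\tau)\ge24R^4m$. By adding zero coefficients, extend the horizon to a multiple $T'\le2T$ of $\ell$.

### E.2 Changes of Path That the Meetings Do Not Reveal

A *block* $b$ consists of one token and one time interval $\{j\ell,\dots,(j+1)\ell-1\}$. Given all positions at multiples of $\ell$, the paths in different blocks are independent bridges. For each block, call the true bridge $X$, and draw a conditionally independent copy $X'$.

Call a block *free* if, during its interval, neither $X$ nor $X'$ meets either bridge of any other token. Let $I_b$ be the indicator of this event.

Swapping $X$ and $X'$ in any fixed set of blocks preserves the joint law and the set of free blocks. Swapping in free blocks also preserves the meeting record, and hence all coefficients. We may therefore swap each free block independently with probability $1/2$ without changing the law. Taking the variance over these swaps gives

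$$
\mathbb E|Y|^2\ge\frac14\sum_b\mathbb E\Big[I_b\,\Big|\sum_{t\in b}a_t\Gamma_t\Big|^2\Big],
\qquad\Gamma_t=\phi(X_t)-\phi(X'_t). \tag{18}
$$

We omit the token index inside a block.

Next we bound $p=\Pr(I_b=0)$. Two independent stationary walks have $2\ell/N$ expected meetings in $2\ell$ steps. From a meeting, they have $\sum_{s<\ell}P^{2s}(0,0)$ expected meetings in $\ell$ steps, counting the first. For $\alpha=1-1/\ell$ and $z\in[0,1]$,

$$
\sum_{s\ge0}(\alpha z)^s\le\frac2{1-\alpha^{2\ell}}\sum_{s<\ell}z^{2s}\le3\sum_{s<\ell}z^{2s}.
$$

Summing over the eigenvalues gives $N\sum_{s<\ell}P^{2s}(0,0)\ge\ell D(\ell)/3$. So the two walks meet in a given interval of $\ell$ steps with probability at most $6/D(\ell)$. Each bridge is marginally a stationary walk. A union bound and Lemma 1 give

$$
p\le\frac{24m}{D(\ell)}\le\frac{24mR}{D(\tau)}\le R^{-3}. \tag{19}
$$

### E.3 Covariance of a Bridge

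Fix a block and number its times $0,\dots,\ell-1$. Define

$$
\Sigma_b=\gamma\sum_s\Gamma_s,\qquad
c_t=\operatorname{Re}\big(\Gamma_t\overline{\Sigma_b}\big),\qquad
c^\star=2\gamma\sum_{r\in\mathbb Z}\lambda^{|r|}=2(1+\lambda).
$$

Then $|c_t|\le4R$ and $2\le c^\star\le4$.

Let $\mathcal H_b$ be generated by the coins, all bridge endpoints, and both bridges of every other block. Put $\hat c_t=\mathbb E[c_t\mid\mathcal H_b]$. We claim that

$$
\frac1\ell\sum_t\mathbb E(\hat c_t-c^\star)^2\le\frac CR. \tag{20}
$$

Let $\rho_r=\mathbb E[\phi(X_r-X_0)\mid X_\ell-X_0]$ and $\rho_{-r}=\overline{\rho_r}$. The increments are exchangeable given their sum, so

$$
\hat c_t=2\gamma\operatorname{Re}\sum_s\big(\rho_{t-s}-\rho_t\overline{\rho_s}\big).
$$

For an $r$-subset $M$ of the $\ell$ increments, take the product of $\phi$ over $M$, and average over all such subsets. By exchangeability, $\rho_r$ is the conditional expectation of this average given $X_\ell-X_0$. The average has mean $\lambda^r$ and second absolute moment $\mathbb E\lambda^{2|M\setminus M'|}$, where $M$ and $M'$ are independent uniform $r$-subsets.

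The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17, Thm. 4]. Hence

$$
\mathbb E|\rho_r|^2\le\Big(\lambda^2+\frac r\ell(1-\lambda^2)\Big)^r.
$$

Write $d_r=\min\{r,\ell-r\}$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random variable. Since $\gamma\le1-\lambda^2\le2\gamma$, we obtain

$$
\|\rho_r-\lambda^r\|_2\le\|\rho_r\|_2\le e^{-\gamma d_r/4}
\qquad(0\le r\le\ell).
$$

Subtracting $\lambda^{2r}$ from the second-moment bound and using the mean value theorem also gives

$$
\|\rho_r-\lambda^r\|_2\le\frac{2\gamma r}{\sqrt R}\,e^{-\gamma r/4}
\qquad(0\le r\le\ell/2).
$$

There are three contributions to $\|\hat c_t-c^\star\|_2$.

- Replacing $\rho_{t-s}$ by $\lambda^{|t-s|}$ costs at most $C/\sqrt R$ over lags up to $\ell/2$. Larger lags cost at most $Ce^{-\gamma d_t/4}$, because $|t-s|\le\ell-d_t$.
- Extending the sum of $\lambda^{|t-s|}$ to all integers $s$ costs at most $Ce^{-\gamma d_t}$.
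- Since $|\rho_r|\le1$, we have $\|\rho_t\overline{\rho_s}\|_2\le e^{-\gamma(d_t+d_s)/8}$. These terms cost at most $Ce^{-\gamma d_t/8}$.

Thus $\|\hat c_t-c^\star\|_2\le C(R^{-1/2}+e^{-\gamma d_t/8})$. Squaring and averaging over $t$ proves (20).

Finally, $|\Sigma_b|^2=\gamma\sum_tc_t$. For large $C_2$, (20) therefore implies

$$
\sum_b\mathbb E|\Sigma_b|^2\le5\gamma mT'. \tag{21}
$$

### E.4 Completing the Bound

If block $b$ is free, its token has no meetings during the block, so the meeting record is determined by $\mathcal H_b$. Hence $I_ba_t$ is measurable with respect to $(\mathcal H_b,I_b)$, and

$$
\mathbb E[I_ba_tc_t]=\mathbb E[a_tu_t],
\qquad u_t=I_b\,\mathbb E[c_t\mid\mathcal H_b,I_b].
$$

When $I_b=1$, we have $|u_t-\hat c_t|\le8R\Pr(I_b=0\mid\mathcal H_b)$. When $I_b=0$, we have $|u_t-\hat c_t|\le4R$. By (19),

$$
\mathbb E(u_t-\hat c_t)^2\le80R^2p\le80/R.
$$

Together with (20), this gives $\sum_b\sum_{t\in b}\mathbb E(u_t-c^\star)^2\le CmT/R$. By (17) and Cauchy–Schwarz,

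$$
\sum_b\sum_{t\in b}\mathbb E[I_ba_tc_t]\ \ge\ \frac{c^\star}2-\sqrt{\frac{CW}R}\ \ge\ \frac12,
$$

provided $C_2$ is large enough.

The left side equals $\sum_b\mathbb E\big[I_b\operatorname{Re}\big(\overline{\Sigma_b}\sum_ta_t\Gamma_t\big)\big]$. Apply Cauchy–Schwarz once more, using (18), (21) and (17):

$$
\frac14\le4\,\mathbb E|Y|^2\cdot5\gamma mT'\le\frac{40H}\tau .
$$

Hence $H\ge\tau/160$. ∎

## Appendix F. Proof of Corollary 1

*Part 1.* The lazy walk on $\mathbb Z_n^k$ has eigenvalues $1-\frac1k\sum_{a=1}^k\sin^2(\pi j_a/n)$. These give the standard estimates $t_{\rm rel}\asymp n^2$ and $P^s(u,u)\asymp(1+s)^{-k/2}+1/N$. For $1\le\tau\le t_{\rm rel}$, it follows that

$$
D(\tau)\asymp
\begin{cases}
N/\sqrt\tau,&k=1,\\
N\ln(2\tau)/\tau,&k=2,\\
N/\tau,&k\ge3.
\end{cases}
$$

In particular, $D(\tau')=O(\sqrt{\tau/\tau'}\,D(\tau))$ for $1\le\tau\le\tau'\le t_{\rm rel}$. Hence $S(\tau)^2\asymp D(\tau)$ for $\tau<t_{\rm rel}$. Solving (1) gives the values of $\tau_m/m$ in Table I. The upper bound on $H$ is proved in Appendix C.3.

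For the lower bound, consider the characters of one coordinate. Their time scales are $k/\sin^2(\pi j/n)$ for $1\le j\le n/2$. These run from $t_{\rm rel}$ down to at most $4k/3$, and consecutive values differ by a factor of at most four.

If $\tau_m>1$, its minimality gives $D(\tau_m)=\Omega(m)$. So there is a constant $\Lambda$, depending on $W$ and $k$, such that $D(\tau)\ge C_1W^4m$ for $1\le\tau\le\tau_m/\Lambda$. There are two cases.

- If $\tau_m/\Lambda\ge4k/3$, choose a character with time scale in $[\tau_m/(4\Lambda),\tau_m/\Lambda]$.
- Otherwise, choose one with $\tau\le4k/3$. Then $D(\tau)\ge N/\tau\ge C_1W^4m$, because $m\le cN$.

In both cases, Theorem 4 gives $H=\Omega(\tau_m)$.

*Part 2.* Apply Theorem 4 with $\tau=t_{\rm rel}$, using $D(t_{\rm rel})\ge t_{\rm hit}/(4t_{\rm rel})$. On the complete graph, $t_{\rm rel}=\Theta(1)$ and $t_{\rm hit}=\Theta(N)$, which gives the last row of Table I.

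*Part 3.* With $\beta=1/\tau$, the hypothesis gives

$$
I-(1-\beta)P\succeq\beta\Pi+\gamma_0(I-\Pi).
$$

Inverting and taking diagonal entries gives $D(\tau)\le q+N/(\gamma_0\tau)$. Therefore

$$
S(\tau)\le\lceil\log_2t_{\rm rel}\rceil\sqrt q+3.5\sqrt{N/(\gamma_0\tau)}.
$$

Each term is at most $\sqrt m/4$ when $\tau=\max\{1,\,196N/(\gamma_0m)\}$. ∎
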